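\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}

\title{\textbf{The Capacity of Quantum Insertion-Deletion Channels\\ to First Order in the Noise}}
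\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leahy, Touchette and Yao defined quantum insertion-deletion (insdel) channels and gave the first codes for them. We determine the best rate these channels allow at low noise, up to and including the term linear in the noise. For registers of fixed dimension $d$ and a fraction $\delta\to0$ of adversarial insertions and deletions, the quantum capacity is
\[
\log d-H_2(\delta)-\delta\log(d^2-d^{-2})+o(\delta),
\]
where $H_2$ is the binary entropy. With deletions only, adversarial or independent, $d^2-d^{-2}$ becomes $d^2-1$. To this order, a deleted qubit therefore costs exactly as much as a Pauli error. Our codes are random, have exponentially small error, and are not known to be efficient. The upper bound holds for all codes, degenerate or not, and rests on a new hypercontractive inequality for insertion and deletion operators. The same inequality gives an asymptotic Hamming bound for exact codes, with the constant $d^2+1$, so exact codes cannot reach capacity when $\delta$ is small.
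\end{abstract}

\section{Introduction}

The basic question about a noisy quantum channel is how many qubits it can carry. For weak corruption errors the answer is known. If each qubit suffers a random nontrivial Pauli error with small probability $\delta$, the quantum capacity is the hashing rate
\begin{equation}\label{eq:hashing}
1-H_2(\delta)-\delta\log3 .
\end{equation}
This was proved up to $O(\delta^2\log(1/\delta))$ by Leditzky, Leung and Smith~\cite{LLS18}, and very recently with no error term~\cite{BLL26,MF26}. These results assume that the receiver knows which received qubit corresponds to which transmitted one. Insertions and deletions destroy that correspondence.

Even classically, no formula is known for the capacity of the deletion channel, and much of our understanding comes from the low-noise regime. Kalai, Mitzenmacher and Sudan~\cite{KMS10} showed that the binary capacity is $1-(1+o(1))H_2(\delta)$. Kanoria and Montanari~\cite{KM13} obtained an expansion beginning $1-H_2(\delta)+c\delta$, where $c\approx0.29$ is given by a series over run lengths.

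The quantum problem was posed by Leahy, Touchette and Yao~\cite{LTY19}. In their model an adversary, Eve, removes some registers, processes them as she likes, and inserts others. They used synchronization strings~\cite{HS17,HSV18} to reduce such errors to corruptions. On qubits, their scheme spends a fraction of order $\sqrt{\delta\log(1/\delta)}$ of the transmission on synchronization, and they asked for better bounds. Later work produced short deletion codes~\cite{NH20}, permutation-invariant codes~\cite{Ouy21}, and equivalences between insertions and deletions~\cite{BO26,NSN26}. Elimelech, Albert and Barg~\cite{EAB26} obtained asymptotically good deletion codes by partitioning classical ones. We know of no earlier matching upper and lower bounds on the rate, even for the coefficient of $\delta\log(1/\delta)$.

In this paper, we determine both that coefficient and the next one, for every fixed register dimension $d$. For qubits, as $\delta\to0$ and up to an additive $O(\delta/\sqrt{\log(1/\delta)})$, the capacities are as follows (Theorem~\ref{thm:capacity}).
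\begin{center}
\begin{tabular}{ll}
insertions and deletions, adversarial: & $1-H_2(\delta)-\delta\log(15/4)$,\\
deletions only, adversarial or independent: & $1-H_2(\delta)-\delta\log 3$,\\
insertions only, adversarial or independent: & $1-H_2(\delta)+\delta\log(4/3)$.
\end{tabular}
\end{center}
In the independent model the inserted qubits are maximally mixed. The second line agrees with~\eqref{eq:hashing}. Thus the aim of~\cite{LTY19}, to make a deletion no more expensive than a corruption, can be met to this order at the level of rates, and cannot be surpassed. The adversarial results are finite-length statements. For every number $t$ of errors between $\log^4n$ and a small constant times the length $n$, the optimal redundancy of a code with small error is
\[
t\log\frac{e(d^2-d^{-2})\,n}{t}\pm O\Bigl(\frac{t}{\sqrt{\log(n/t)}}\Bigr).
\]
Below this range the fidelity is close to zero. For exact codes we prove the lower bound with $d^2+1$ in place of $d^2-d^{-2}$. This is an insdel analogue of the asymptotic Hamming bound of Ashikhmin and Litsyn~\cite{AL99}, and it separates exact from approximate correction. Unlike the scheme of~\cite{LTY19}, our codes are approximate and not explicit, and we give no efficient algorithms for them.

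The constants arise because edits at nearby positions interfere. Their overlaps form a Toeplitz matrix whose symbol is a Poisson kernel, and the entropy of that kernel has a closed form. For the coding theorem we build one space of typical errors that captures this saving for all of Eve's strategies at once. We then protect against it with a random isometry, following the approach of Ma, Tan and Wright~\cite{MTW25}. Their theorem concerns orthogonal unitary errors, so we prove the variant we need.

The converse is harder. The low-noise theorems of~\cite{LLS18,BLL26,MF26} concern tensor powers of a nearly noiseless channel. Cutting an insdel channel into nearly noiseless blocks would tell the receiver too much about where the edits are. Moreover, comparing two edit patterns produces an operator that shifts a long interval, so the environment can see more than the local marginals of the input. We show that, after centering, these operators nevertheless obey a moment bound like Bonami's inequality for low-degree polynomials~\cite{Bon70,MO10}. We use it in the manner of Kahn, Kalai and Linial~\cite{KKL88}: a state of high min-entropy can have only small total correlation with them. As a result, degeneracy helps a high-rate code only at lower order.

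\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} defines the channels and analyses a single edit, and Section~\ref{sec:code} gives the coding scheme. We prove the hypercontractive inequality in Section~\ref{sec:hyper} and the converse bounds in Section~\ref{sec:converse}. Section~\ref{sec:capacity} derives the capacities.

\section{Preliminaries}\label{sec:prelim}

Fix $d\ge2$ and let $\cH=\CC^d$. Implied constants depend only on $d$. Logarithms are in base $2$, and $H(\cdot)$ is the von Neumann entropy. We write $\tr$ for the trace divided by the dimension. The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$. For even $h$ we put $\|X\|_h=(\tr (XX^\dagger)^{h/2})^{1/h}$. The Euclidean norm of a vector $c$ is $|c|$.

To an operator $E:\cH^{\otimes n}\to\cH^{\otimes m}$ we associate the vector $\kket E=(E\otimes\rI_R)\ket\Phi$, where $\ket\Phi$ is the normalized maximally entangled state of $\cH^{\otimes n}$ and a copy $R$. Then
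\[
\langle\!\langle E'\kket E=\tr(E'^\dagger E),\qquad \Tr_R\kket E\bbra E=d^{-n}EE^\dagger .
\]
Norms and orthonormal bases of spaces of such operators refer to this inner product.

A \emph{code} of length $n$ and dimension $K$ consists of a channel $\Enc$ from $\CC^K$ to $\cH^{\otimes n}$, applied by Alice, and a channel $\Dec$ back to $\CC^K$, applied by Bob. Its \emph{rate} is $(\log K)/n$ and its \emph{redundancy} is $n\log d-\log K$. For a noise channel $\cN$ and a pure state $\psi$ of the message and a reference, consider the fidelity
\[
\bra\psi\bigl((\Dec\circ\cN\circ\Enc)\otimes\mathrm{id}\bigr)(\psi)\ket\psi .
\]
The code has \emph{error} at most $\varepsilon$ on $\cN$ if this is at least $1-\varepsilon$ for all $\psi$. Its value for maximally entangled $\psi$ is the \emph{entanglement fidelity}.

Besides the Hoeffding and Chernoff bounds, we use two standard facts. The first is H\"older's inequality for $\tr$, together with the bound $\tr (d^n\rho)^{h/(h-1)}\le2^{\Delta/(h-1)}$.

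\begin{fact}\label{fact:holder}
If $0\le\rho\le2^\Delta d^{-n}\rI$ on $\cH^{\otimes n}$ and $\Tr\rho\le1$, then $|\Tr\rho X|\le2^{\Delta/h}\|X\|_h$.
\end{fact}

The second is \cite[Theorem 4.1.1]{Tro15}, applied to a direct sum.

\begin{fact}\label{fact:gauss}
Let $Z_1,Z_2,\dots$ be finitely many complex matrices whose entries are linear combinations of the same independent centered real Gaussians. Suppose that they have $N$ rows and columns in total, and that $\|\Ex Z_iZ_i^\dagger\|\le v$ and $\|\Ex Z_i^\dagger Z_i\|\le v$ for all $i$. Then $\Ex\max_i\|Z_i\|\le\sqrt{2v\ln N}$.
\end{fact}

\section{Quantum insdel channels, and a single edit}\label{sec:model}

\subsection{Definition of the channels}

A \emph{script} $\tau$ of length $n$ and \emph{type} $(p,q)$ is a word made of $n-p$ instructions ``keep'', $p$ instructions ``delete'' and $q$ instructions ``insert''. Deletions and insertions are the two kinds of \emph{edit}. The \emph{position} of an edit is the index of the deleted register, or of the input register following the insertion.

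A \emph{labelling} $b$ assigns a basis letter of $\cH$ to each edit. Let $W_{\tau,b}:\cH^{\otimes n}\to\cH^{\otimes(n-p+q)}$ be the tensor product, in the order of the script, of $\rI$ for each keep, $\bra{b_i}$ for each deletion and $\ket{b_i}$ for each insertion. The $d^{p+q}$ operators $d^{p/2}W_{\tau,b}$ are orthonormal. Let $\cV_\tau$ be their span, and let $\Pi_\tau$ project onto $\{\kket E:E\in\cV_\tau\}$. Summing over $b$ gives
\begin{equation}\label{eq:flat}
\sum_bW_{\tau,b}^\dagger W_{\tau,b}=d^q\,\rI,\qquad \Tr_R\Pi_\tau=d^{2p-n}\,\rI .
\end{equation}

\begin{definition}[Insdel channels]\label{def:channel}
A \emph{budget} $\cB$ of size $t$ is either the \emph{total budget} $\{(p,q):p+q\le t\}$, or a \emph{split budget} $\{(p,q):p\le p_0,\ q\le q_0\}$ with $p_0+q_0=t$. A channel from $\cH^{\otimes n}$ to $\bigoplus_m\cH^{\otimes m}$ is an \textbf{insdel channel} with budget $\cB$ if all its Kraus operators lie in one space $\cV_\tau$ whose type is in $\cB$. It is an \textbf{adaptive insdel channel} if it has Kraus operators each of which lies in some such space.
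\end{definition}

The space $\cV_\tau$ consists of all operators that transfer the kept registers and act arbitrarily from the deleted registers to the inserted ones. So insdel channels with total budget $\lfloor\delta n\rfloor$ are those of \cite[Definition 3.1]{LTY19}. The end-of-transmission symbols used there only record the output length. Adaptive channels include mixtures of these. They also allow Eve to measure the registers she has taken before choosing her next edit. We prove the coding theorem for adaptive channels and the converse for non-adaptive ones.

Our bounds are stated in terms of
\begin{equation}\label{eq:f}
f_n(p,q)=p\log\frac{e(d^2-1)n}{p}+q\log\frac{e(1-d^{-2})n}{q},\qquad f_n(\cB)=\max_{(p,q)\in\cB}f_n(p,q),
\end{equation}
where a term with $p=0$ or $q=0$ is zero. When $t/n$ is small, $f_n$ increases in both arguments, so the maximum has $p+q=t$. For the total budget, the real maximum is at $p:q=d^2:1$, and
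\begin{equation}\label{eq:total}
f_n(\cB)=t\log\frac{e(d^2-d^{-2})n}{t}-O(1).
\end{equation}

\subsection{The cost of a single edit}

On $L$ registers, let $E_{i,b}$ be the normalized operator that deletes the letter $b$ at position $i$. Deleting $b$ at $i$ and deleting $b'$ at $j$ turn a string into the same result exactly when $b=b'$ and the string is constantly $b$ from $i$ to $j$. Hence
\begin{equation}\label{eq:gram}
\tr(E_{j,b'}^\dagger E_{i,b})=\mathbf 1[b=b']\;d^{-|i-j|}.
\end{equation}
The same formula holds for insertions at positions $i$ and $j$, where the $|i-j|$ letters in between must equal $b$.

Let $G=(d^{-|i-j|})_{i,j\in\mathbb Z}$, acting on $\ell^2(\mathbb Z)$. Its restriction $G_L$ to $\{1,\dots,L\}$ is the matrix of Kac, Murdock and Szeg\H{o}~\cite{KMS53}. Put
\[
\kappa=-\log(1-d^{-2}).
\]

\begin{lemma}\label{lem:kms}
The spectra of $G$ and $G_L$ lie in $[1/3,3]$. Every diagonal entry of $G\log G$ equals $\kappa$. For integers $0\le g<i\le L-g$, we have $(G_L\log G_L)_{ii}=\kappa\pm O(0.9^g)$.
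\end{lemma}

\begin{proof}
Let $r=1/d$. In the Fourier basis, $G$ is multiplication by the Poisson kernel $P(\theta)=(1-r^2)/|1-re^{\mathrm i\theta}|^2$, whose values lie in $[1/3,3]$. The matrix $G_L$ is a compression of $G$. The function $\log|1-rz|$ is harmonic on the closed unit disc, so its integral against $P(\theta)\,d\theta/2\pi$ is its value at $z=r$. Therefore
\[
(G\log G)_{ii}=\int_0^{2\pi} P\log P\,\frac{d\theta}{2\pi}=\log(1-r^2)-2\log(1-r^2)=\kappa .
\]

The inverse $G^{-1}$ is tridiagonal, with entries $(1+r^2)/(1-r^2)$ on the diagonal and $-r/(1-r^2)$ next to it. Direct multiplication shows that $G_L^{-1}$ has the same entries, except that the first and last diagonal entries are $1/(1-r^2)$. So a polynomial of degree $g$ in $G_L^{-1}$ has the same $(i,i)$ entry as that polynomial in $G^{-1}$. Now $G\log G=\varphi(G^{-1})$ for $\varphi(z)=-(\log z)/z$, and likewise for $G_L$. The Taylor series of $\varphi$ at $5/3$ has radius $5/3$, so its truncation at degree $g$ has error $O(0.9^g)$ on $[1/3,3]$.
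\end{proof}

This explains~\eqref{eq:f}. Suppose that Eve makes one edit at a random position of a maximally mixed input, and that an inserted register is maximally mixed. The state of the environment is then $G_L/L\otimes\rI/d$, of entropy $\log(Ld)-\kappa+o(1)$. A deletion also lowers Bob's entropy by $\log d$, and an insertion raises it by $\log d$. The coherent information thus drops by about $\log(L(d^2-1))$ for a deletion and $\log(L(1-d^{-2}))$ for an insertion. We will show that neither Eve nor Alice can do substantially better than this calculation suggests.

\section{A coding scheme}\label{sec:code}

\begin{theorem}\label{thm:code}
For each $d$ there is $\delta_0>0$ with the following property. Let $\cB$ be a budget of size $t\ge1$, where $\log^4n\le t\le\delta_0n$, and let $\lambda=\log(n/t)$. Then there is a code of length $n$ and redundancy at most $f_n(\cB)+O(t/\sqrt\lambda)$ that has error at most $2^{-\Omega(t/\lambda)}$ on every adaptive insdel channel with budget $\cB$.
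\end{theorem}

The encoder is an isometry, and no shared randomness is used. Throughout this section we keep the hypotheses of the theorem and put $\varepsilon=\lambda^{-1/2}$.

\subsection{A space of typical errors}

\begin{lemma}\label{lem:typical}
For each output length $m$ there is a projector $P_m$ on $\cH^{\otimes m}\otimes R$ such that:
\begin{enumerate}
\item[(i)] $\|\Tr_RP_m\|\le d^{-n}2^{f_n(\cB)+O(\varepsilon t)}$;
\item[(ii)] if $\tau$ has type in $\cB$ and output length $m$, then $\bbra EP_m\kket E\ge1-2^{-\Omega(t/\lambda)}$ for every normalized $E\in\cV_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil\sqrt{n/t}\rceil$ and $g=\lceil\lambda\rceil$. Cut the input into blocks of length $L$, the last possibly shorter. Each edit belongs to the block containing its position, and insertions at the very end belong to the last block. A block other than the last is \emph{simple} for $\tau$ if it has exactly one edit, at a relative position $i$ with $g<i\le L-g$. The \emph{outline} $T$ of $\tau$ records the kind of the edit in each simple block, and the whole script in every other block. Let $s(T)$ be the number of simple blocks.

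Moving the edit of each simple block to any of its $L$ positions gives $L^{s(T)}$ scripts. Let $\Omega_T$ be the sum of their projectors $\Pi_{\tau'}$. Define
\[
\Omega=\sum_T2^{-\kappa s(T)}\Omega_T,\qquad \theta=2^{-3\varepsilon t},
\]
where $T$ ranges over the outlines with type in $\cB$ and output length $m$. Let $P_m$ project onto the eigenspaces of $\Omega$ with eigenvalue at least $\theta$.

For (i), fix a type $(p,q)$. By~\eqref{eq:flat}, its outlines contribute $d^{2p-n}Z\,\rI$ to $\Tr_R\Omega$, where $Z=\sum_T(2^{-\kappa}L)^{s(T)}$. Give each deletion weight $y=2^\kappa p/n$ and each insertion weight $z=2^\kappa q/n$. The scripts with $j$ edits on one block have total weight at most $((L+1)(y+z))^j$, and $(L+1)(y+z)\le1/2$ for small $\delta_0$. Summing block by block,
\[
y^pz^qZ\le2\Bigl(1+2^{-\kappa}L(y+z)+2g(y+z)+O\bigl(L^2(y+z)^2\bigr)\Bigr)^{n/L}.
\]
The factor $2$ accounts for the last block. The four terms account for blocks with no edit, simple blocks, other blocks with one edit, and blocks with several edits. The natural logarithm of the right side is at most
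\[
p+q+O(tg/L+Lt^2/n+1)=p+q+O(\varepsilon t).
\]
Since $2^{-\kappa}=1-d^{-2}$, this says that $d^{2p}Z\le2^{f_n(p,q)+O(\varepsilon t)}$. At most $t+1$ types have output length $m$, and $P_m\le\Omega/\theta$. This proves (i).

For (ii), let $T$ be the outline of $\tau$ and let $s=s(T)$. Both $\cV_\tau$ and $\Omega_T$ are tensor products over the blocks. On a non-simple block, the factor of $\Omega_T$ is the projector onto the factor of $\cV_\tau$. On a simple block it is $\omega=\sum_{j,b}\kket{E_{j,b}}\bbra{E_{j,b}}$. By~\eqref{eq:gram}, every function $\varphi$ satisfies
\[
\bbra{E_{i,b'}}\varphi(\omega)\kket{E_{i,b}}=\mathbf 1[b=b']\,\bigl(G_L\varphi(G_L)\bigr)_{ii}.
\]
That is, the compression of $\varphi(\omega)$ to the factor of $\cV_\tau$ is a scalar. Measuring the operators $\omega$ of the simple blocks in the state $\kket E$ therefore gives independent outcomes, even when $E$ is not a product. The outcomes lie in $[1/3,3]$, and by Lemma~\ref{lem:kms} their logarithms have mean at least $\kappa-\varepsilon$. By Hoeffding's inequality, a measurement of $2^{-\kappa s}\Omega_T$ gives a value at least $2^{-2\varepsilon t}$, except with probability $2^{-\Omega(\varepsilon^2t)}$. Inversion reverses the operator order, so
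\[
\rI-P_m\le2\theta(\Omega+\theta)^{-1}\le2\theta(2^{-\kappa s}\Omega_T+\theta)^{-1}.
\]
The expectation of the right side in $\kket E$ is at most $2^{1-\varepsilon t}+2\cdot2^{-\Omega(\varepsilon^2t)}$.
\end{proof}

\subsection{Random encodings}

Given a list of operators $E_1,\dots,E_J:\cH^{\otimes n}\to\cH^{\otimes m}$ and a map $V:\CC^K\to\cH^{\otimes n}$, define
\[
A=\sum_{a=1}^J\bra a\otimes E_aV:\ \CC^J\otimes\CC^K\to\cH^{\otimes m},\qquad \mathsf G=\bigl(\tr E_a^\dagger E_b\bigr)_{a,b}.
\]
When $\mathsf G=\rI$, the next lemma says that $V$ is approximately nondegenerate in the sense of~\cite{MTW25}.

\begin{lemma}\label{lem:random}
Let $n\sqrt\xi$ be sufficiently small and $K\le\xi d^n$. Consider $2^{O(n)}$ lists, each satisfying
\[
m\le2n,\qquad J\le K,\qquad\|\mathsf G\|\le2,\qquad Kd^{-n}\Bigl\|\sum_aE_aE_a^\dagger\Bigr\|\le\xi .
\]
Then some isometry $V$ satisfies $\|A^\dagger A-\mathsf G\otimes\rI\|=O(n\sqrt\xi)$ for all the lists.
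\end{lemma}

\begin{proof}
Add the list consisting of $\rI$ alone. First let $V$ have independent centered real Gaussian entries of variance $d^{-n}$. Then $\Ex V^\dagger XV=(\tr X)\rI$ and $\Ex VV^\dagger=Kd^{-n}\rI$. Hence $\Ex A^\dagger A=\mathsf G\otimes\rI$ and $\|\Ex AA^\dagger\|\le\xi$. With maxima taken over the lists, Fact~\ref{fact:gauss} gives $\Ex\max\|A\|=O(\sqrt n)$.

Let $A'$ be built from an independent copy $V'$. The matrices $A_\pm=(A\pm A')/\sqrt2$ are again built from two independent copies, and $A^\dagger A-A'^\dagger A'=A_+^\dagger A_-+A_-^\dagger A_+$. By Jensen's inequality,
\begin{equation}\label{eq:decouple}
\Ex\max\|A^\dagger A-\mathsf G\otimes\rI\|\le2\,\Ex\max\|A^\dagger A'\|.
\end{equation}
Condition on $V$ and put $Z=A^\dagger A'$. Then
\[
\|\Ex_{V'}ZZ^\dagger\|\le\xi\|A\|^2,\qquad\Ex_{V'}Z^\dagger Z=C^\dagger C\otimes\rI,
\]
where $C$ is the matrix with columns $\kket{A^\dagger E_a}$, $1\le a\le J$.

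The entries of $C$ are linear in those of $V$, and $\Ex C^\dagger C\le\xi\mathsf G\le2\xi\rI$. The rows of $C$ split into $K$ independent, identically distributed, centered groups, one for each column of $V$. So $\Ex CC^\dagger$ is a direct sum of $K$ equal blocks, and its norm is at most $\Tr(\Ex C^\dagger C)/K\le2\xi J/K\le2\xi$. Fact~\ref{fact:gauss} gives $\Ex\max\|C\|=O(\sqrt{n\xi})$. Applying it once more, conditionally on $V$, bounds~\eqref{eq:decouple} by
\[
O(\sqrt n)\,\Ex\bigl[\sqrt\xi\max\|A\|+\max\|C\|\bigr]=O(n\sqrt\xi).
\]
Fix a $V$ attaining this bound. The added list gives $\|V^\dagger V-\rI\|=O(n\sqrt\xi)$. Replacing $V$ by the isometry $V(V^\dagger V)^{-1/2}$ therefore changes each $A^\dagger A$ by $O(n\sqrt\xi)$.
\end{proof}

\subsection{The protocol}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $\xi=2^{-\varepsilon t}$ and $\log K=\lfloor n\log d-f_n(\cB)-c\varepsilon t\rfloor$ for a large constant $c$. For each script $\tau$ with type in $\cB$ and output length $m$, form a list from a fixed orthonormal basis of the range of $P_m$, followed by an orthonormal basis of $\cV_\tau$.

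These lists satisfy the hypotheses of Lemma~\ref{lem:random}. Indeed, $\|\mathsf G\|=\|P_m+\Pi_\tau\|\le2$. By Lemma~\ref{lem:typical}(i) and~\eqref{eq:flat}, we have $K\|\Tr_R(P_m+\Pi_\tau)\|\le\xi$ and $J=\Tr(P_m+\Pi_\tau)\le2^{O(t\lambda)}$. The latter is at most $K$ for small $\delta_0$. Let $V$ be the resulting isometry, and let $\eta=O(n\sqrt\xi)\le2^{-\Omega(t/\lambda)}$ be the bound in the lemma.

Write $A=[A_m\ \ A_\tau]$ according to the two parts of the list. Since $\|A_m^\dagger A_m-\rI\|\le\eta$, the isometry $U_m=A_m(A_m^\dagger A_m)^{-1/2}$ is within $\eta$ of $A_m$. It does not depend on $\tau$.

\begin{framed}
\noindent\textbf{Alice's encoding.} Apply $V$ and send the $n$ registers.

\medskip
\noindent\textbf{Bob's decoding.}
\begin{enumerate}
\item Measure the number $m$ of received registers.
\item Measure whether the state lies in the range of $U_m$. If not, output a fixed state.
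\item Apply $U_m^\dagger$, discard the first tensor factor, and output the factor $\CC^K$.
\end{enumerate}
\end{framed}

Let $\psi$ be a pure state of the message and a reference, and let $E\in\cV_\tau$ be normalized. Let $a$ and $b$ be the coordinate vectors of $P_m\kket E$ and $\kket E$ in the two bases, so that $EV\ket\psi=A_\tau\ket{b,\psi}$. The off-diagonal block of $A^\dagger A$ shows that $\bra{a,\psi}A_m^\dagger A_\tau\ket{b,\psi}$ is within $\eta$ of $\bbra EP_m\kket E$. As $|a|\le1$, Lemma~\ref{lem:typical}(ii) gives
\[
\bigl|(\rI\otimes\bra\psi)U_m^\dagger EV\ket\psi\bigr|\ge\bigl|\bra{a,\psi}U_m^\dagger EV\ket\psi\bigr|\ge\bbra EP_m\kket E-3\eta\ge1-2^{-\Omega(t/\lambda)}.
\]
By scaling, each Kraus operator $E$ of an adaptive channel contributes at least $(1-2^{-\Omega(t/\lambda)})\tr E^\dagger E$ to the fidelity. The numbers $\tr E^\dagger E$ sum to $1$.
\end{proof}

\section{Hypercontractivity for insertions and deletions}\label{sec:hyper}

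For the converse, Eve cuts the input into long blocks and makes a prescribed number of edits in each, at random positions. This section studies what the environment then sees. The block length $\ell$ is sufficiently large in terms of $d$, and $o(1)$ refers to $\ell\to\infty$. Put
\[
k=(\log\ell)^{2/3},\qquad h=2\lceil\log^4\ell\rceil .
\]
We often use that $(\log\ell)^{O(k)}=\ell^{o(1)}$.

\subsection{One block}

A script of length $\ell$ is \emph{separated} if its edits have positions in $\{1,\dots,\ell\}$ that differ pairwise by more than $\sqrt\ell$. Fix a type $(p,q)$ with $s=p+q\le k$. Let $\mu,\nu$ range over the labelled separated scripts of this type. Their number is
\begin{equation}\label{eq:D}
D=(1-o(1))\frac{(d\ell)^s}{p!\,q!}=\ell^{s+o(1)}.
\end{equation}
For a pair $x=(\mu,\nu)$, define operators on $\cH^{\otimes\ell}$ by
\[
Y_x=W_\nu^\dagger W_\mu,\qquad Y_x^\circ=Y_x-(\tr Y_x)\rI .
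\]

The \emph{marks} of $x$ are the positions of its $2s$ edits, counted with multiplicity. Let $o_\mu(i)$ be the number of insertions minus the number of deletions of $\mu$ at positions at most $i$. The \emph{offset} of $x$ is $o_x=o_\mu-o_\nu$. Each mark changes it by $\pm1$. It vanishes before the first mark and after the last, because $\mu$ and $\nu$ have the same type.

Say that an operator \emph{carries} $i$ to $j$ if it is the identity map from input register $i$ to output register $j$, tensored with an operator on the other registers. The operator $W_\mu$ carries each kept register $i$ to $i+o_\mu(i)$. Since $|o_x|\le2k$, the operator $Y_x$ carries $i$ to $i+o_x(i)$ whenever $i$ is farther than $2k$ from the marks of $x$.

\begin{lemma}\label{lem:shift}
Let $Z$ be a product of $j$ operators $Y_x$, and let $o_Z$ be the sum of their offsets. Call $i\in\{1,\dots,\ell\}$ \emph{clear} if it is farther than $2kj$ from all their marks. Then $Z$ carries each clear $i$ to $i+o_Z(i)$, and $0\le\tr Z\le1$. If $o_Z$ takes the same nonzero value at $N$ clear positions, then $\tr Z\le d^{-N}$.
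\end{lemma}

\begin{proof}
Each factor moves a clear register by at most $2k$, so the register is farther than $2k$ from the marks whenever a factor is applied, and it never crosses a mark. This proves the first claim. Next, $Z$ maps each basis string to a basis string or to zero, so $\tr Z$ is the probability that it fixes a uniformly random string $v$. If the common nonzero value is $o$, a fixed string satisfies $N$ equations $v_i=v_{i+o}$. These equations form disjoint paths, so they hold with probability $d^{-N}$.
\end{proof}

We first extend Lemma~\ref{lem:kms} to the Gram matrix $\Gamma=(d^p\tr Y_{(\mu,\nu)})_{\mu,\nu}$, which is real, symmetric and has unit diagonal.

\begin{lemma}\label{lem:spectrum}
The eigenvalues of $\Gamma$ lie in $[4^{-k},4^k]$. The state $\gamma=\Gamma/D$ satisfies $H(\gamma)\ge\log D-s\kappa-1$.
\end{lemma}

\begin{proof}
Let $u_1<\dots<u_s$ and $u'_1<\dots<u'_s$ be the positions of the edits of $\mu$ and $\nu$. Put $\Gamma'_{\mu\nu}=\prod_id^{-|u_i-u'_i|}$ if the two scripts have the same sequence of kinds and letters, and $\Gamma'_{\mu\nu}=0$ otherwise.

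Suppose that the kinds agree and $|u_i-u_i'|<\sqrt\ell/2$ for all $i$. Then the block splits into $s$ intervals, each containing the $i$th edit of both scripts, and~\eqref{eq:gram} gives $\Gamma_{\mu\nu}=\Gamma'_{\mu\nu}$.

Otherwise $\Gamma'_{\mu\nu}\le d^{-\sqrt\ell/2}$. Take the first index $i$ at which the supposition fails, and say $u_i\le u_i'$. The earlier edits lie before $u_i$ and cancel in the offset. If $u_i'-u_i\ge\sqrt\ell/2$, the offset is $\pm1$ on $(u_i,u_i+\sqrt\ell/2)$. If not, the kinds differ and the offset is $\pm2$ on $(u_i',u_i'+\sqrt\ell/2)$. In both cases the interval contains no mark, and it lies in the block because the offset must return to zero. Lemma~\ref{lem:shift} gives $\Gamma_{\mu\nu}\le d^{-\sqrt\ell/3}$.

Since $\log D=o(\sqrt\ell)$, it follows that $\|\Gamma-\Gamma'\|\le d^{-\sqrt\ell/4}$. The matrix $\Gamma'$ is a direct sum of principal submatrices of $G^{\otimes s}$, so its spectrum lies in $[3^{-s},3^s]$. This proves the first claim.

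For a principal submatrix $X_0$ of a self-adjoint operator $X$ and a convex function $\varphi$, Jensen's inequality in an eigenbasis of $X_0$ bounds $\Tr\varphi(X_0)$ by the sum of the corresponding diagonal entries of $\varphi(X)$. Each diagonal entry of $G^{\otimes s}\log G^{\otimes s}$ is $s\kappa$, so $\tr\Gamma'\log\Gamma'\le s\kappa$. The function $z\log z$ is $O(k)$-Lipschitz on $[4^{-k},4^k]$, so $\tr\Gamma\log\Gamma\le s\kappa+1$. Finally, $H(\gamma)=\log D-\tr\Gamma\log\Gamma$.
\end{proof}

The next lemma is the main step of the converse. In a product with non-negligible trace, every edit must be close to another one. Centering further forces each factor to have an edit close to an edit of a different factor. This saves one free position, or about $\sqrt\ell$, per factor.

\begin{lemma}\label{lem:moment}
For all nonnegative functions $c_1,\dots,c_h$ on the pairs $x$,
\[
\sum_{x_1,\dots,x_h}\bigl|\tr(Y^\circ_{x_1}\cdots Y^\circ_{x_h})\bigr|\prod_{a=1}^hc_a(x_a)\le\bigl(\ell^{-1/3}\sqrt D\bigr)^h\prod_{a=1}^h|c_a| .
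\]
\end{lemma}

\begin{proof}
If $s=0$ the left side vanishes, so let $s\ge1$. Put $w=h^2$. Given a tuple $(x_1,\dots,x_h)$, sort its $2sh$ marks and cut the list wherever consecutive marks are more than $w$ apart. Call the pieces \emph{clusters}, and the intervals between consecutive clusters \emph{gaps}. Each gap has at least $w/2$ positions farther than $2kh$ from every mark. By Lemma~\ref{lem:shift}:
\begin{quote}
($*$) A product of some of the $Y_{x_a}$ whose total offset is nonzero on a gap has normalized trace at most $d^{-w/2}$.
\end{quote}
Expanding the centered factors, with products taken in the original order, gives
\begin{equation}\label{eq:expand}
\tr(Y^\circ_{x_1}\cdots Y^\circ_{x_h})=\sum_{S\subseteq\{1,\dots,h\}}(-1)^{h-|S|}\tr\Bigl(\prod_{a\in S}Y_{x_a}\Bigr)\prod_{a\notin S}\tr Y_{x_a}.
\end{equation}
Its modulus is always at most $2^h$. Call a cluster \emph{shared} if it contains marks of $x_a$ for at least two indices $a$, and \emph{private} otherwise. We show that the modulus is at most $2^hd^{-w/2}$ in two cases.

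\emph{Case 1: some cluster consists of a single mark.} Say the mark belongs to $x_a$. For every $S\ni a$, the total offset of $S$ changes across this cluster. It vanishes before the first cluster and after the last, so it is nonzero on an adjacent gap. This applies in particular to $S=\{a\}$. By ($*$), every term of~\eqref{eq:expand} has a factor at most $d^{-w/2}$.

\emph{Case 2: some $x_a$ has no mark in a shared cluster.} Use cyclicity to move $Y^\circ_{x_a}$ to the front, and expand the other factors. It suffices to prove
\begin{equation}\label{eq:factor}
\bigl|\tr(Y_{x_a}Z)-\tr Y_{x_a}\tr Z\bigr|\le d^{-w/2}
\end{equation}
for every product $Z$ of some of the other $Y_{x_b}$. Follow the pair of offsets $(o_{x_a},o_Z)$ from left to right. It starts at $(0,0)$, and crossing a cluster changes at most one coordinate.

If the pair is nonzero on some gap, then exactly one coordinate is nonzero on the first such gap, and so the sum of the coordinates is nonzero there. By ($*$), both terms in~\eqref{eq:factor} lie in $[0,d^{-w/2}]$.

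Otherwise both offsets vanish on all gaps. By Lemma~\ref{lem:shift}, $Y_{x_a}$ is the identity on every register farther than $2kh$ from the intervals spanned by its clusters. The same holds for $Z$ and the remaining clusters. Since $w>4kh$, the two operators act on disjoint sets of registers, and the left side of~\eqref{eq:factor} is zero.

There are $D^2$ pairs, so $\sum_xc_a(x)\le D|c_a|$. Since $\log D=o(h)$, the two cases together contribute at most $(2D)^hd^{-w/2}\prod_a|c_a|\le\prod_a|c_a|$.

\emph{The remaining tuples.} Here every cluster has at least two marks, and every $x_a$ has a mark in a shared cluster. So $x_a$ has at most $\lfloor(2s-1)/2\rfloor=s-1$ private clusters. The \emph{shape} of a tuple records, for each of its $2sh$ edits, the kind, the letter, the index of its cluster, and its distance from the leftmost mark of that cluster. The number of shapes is at most $(2d\cdot2sh\cdot2shw)^{2sh}=\ell^{o(h)}$.

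Fix a shape. A tuple is then determined by the positions of the leftmost marks of its clusters. The pair $x_a$ is an injective function of the positions of the clusters it meets. We let all these positions range freely over $\{1,\dots,\ell\}$, and set $c_a=0$ when they do not define a valid pair. Let $g_a$ be the sum of $c_a$ over the positions of the private clusters of $x_a$. It is a function of the positions of the shared clusters that $x_a$ meets, and by Cauchy--Schwarz $|g_a|\le\ell^{(s-1)/2}|c_a|$.

Every shared position is an argument of at least two of the $g_a$. For two or more nonnegative functions of one variable, the sum of their product is at most the product of their Euclidean norms. Applying this to the shared positions one at a time gives $\sum\prod_ag_a\le\prod_a|g_a|$.

Summing over shapes, the remaining tuples contribute at most $\ell^{h((s-1)/2+o(1))}\prod_a|c_a|$. The lemma follows from~\eqref{eq:D}.
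\end{proof}

\subsection{Many blocks}

Consider $M$ disjoint blocks of $\ell$ consecutive registers among $n\ge M\ell$ registers. Block $j$ has a type $(p_j,q_j)$ with $s_j=p_j+q_j\le k$, and corresponding quantities $D_j,\Gamma_j,\gamma_j$.

\begin{theorem}[Hypercontractivity]\label{thm:hyper}
Let $\ell$ be sufficiently large, with $k$ and $h$ as above. Let $S$ be a set of blocks, and let $x=(x_j)_{j\in S}$ range over choices of one pair of labelled separated scripts per block. For all complex coefficients $c(x)$,
\[
\Bigl\|\sum_xc(x)\bigotimes_{j\in S}Y^\circ_{x_j}\Bigr\|_h\le|c|\prod_{j\in S}\ell^{-1/3}\sqrt{D_j}.
\]
\end{theorem}

\begin{proof}
Call the operator $X$. The adjoint of $Y^\circ_{(\mu,\nu)}$ is $Y^\circ_{(\nu,\mu)}$, so $X^\dagger$ has the same form, with a coefficient vector of the same norm. Expand $\tr(XX^\dagger)^{h/2}$ and take absolute values. We obtain an $h$-linear form in the moduli of the coefficients, whose kernel is the product over the blocks of the kernels in Lemma~\ref{lem:moment}. Apply that lemma to one block, with the indices of the other blocks fixed. This replaces each coefficient function by its Euclidean norm over that block. Repeat for each block.
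\end{proof}

Let $\Lambda_j$ be the channel on block $j$ with Kraus operators $(d^{p_j}/D_j)^{1/2}W_\mu$. It is trace-preserving by~\eqref{eq:flat}. It applies a uniformly random separated script and inserts maximally mixed registers. Let $\Lambda$ apply every $\Lambda_j$ and transmit the other registers unchanged. Its output length is $m=n-\sum_j(p_j-q_j)$.

The complementary channel of $\Lambda_j$ is given by
\[
\Lambda_j^c(\rho)_{\mu\nu}=\frac{d^{p_j}}{D_j}\Tr\rho\, Y_{(\mu,\nu)},
\]
and it maps the maximally mixed state to $\gamma_j$. Let $\Lambda^c$ apply these channels and trace out the other registers.

\begin{lemma}\label{lem:env}
Let $\Delta\ge0$, $0\le\rho\le2^\Delta d^{-n}\rI$ and $\Tr\rho\le1$. Then
\[
\Lambda^c(\rho)=\sum_{S\subseteq\{1,\dots,M\}}\sigma_S\otimes\bigotimes_{j\notin S}\gamma_j,\qquad\text{where}\quad\|\sigma_S\|_F\le2^{\Delta/h}\prod_{j\in S}\ell^{-1/4}D_j^{-1/2}.
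\]
\end{lemma}

\begin{proof}
Substitute $Y_x=Y_x^\circ+(\tr Y_x)\rI$ in every block. This gives the decomposition, where the entries of $\sigma_S$ are $\prod_{j\in S}(d^{p_j}/D_j)$ times the numbers $\Tr(\rho\bigotimes_{j\in S}Y^\circ_{x_j})$. The Euclidean norm of this array of numbers is the maximum of $|\Tr\rho X|$ over the operators $X$ of Theorem~\ref{thm:hyper} with $|c|=1$. Apply Fact~\ref{fact:holder} and that theorem, and use $d^k=\ell^{o(1)}$.
\end{proof}

\section{Converse bounds}\label{sec:converse}

\begin{theorem}\label{thm:converse}
For each $d$ there are $\delta_0,c>0$ with the following property. Let $\cB$ be a budget of size $t\ge1$, where $\log^4n\le t\le\delta_0n$, and let $\lambda=\log(n/t)$. Consider any code of length $n$ and redundancy $r$.
\begin{enumerate}
\item[(i)] If $r\le f_n(\cB)-ct/\sqrt\lambda$, then its entanglement fidelity is at most $2^{-\Omega(t/\lambda^2)}$ on some insdel channel with budget $\cB$.
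\item[(ii)] If it is \emph{exact}, meaning that it has error zero on every insdel channel with budget $\cB$, then $r\ge f_n(\cB)+\kappa t-ct/\sqrt\lambda$.
\end{enumerate}
\end{theorem}

We first prove both statements for the channel $\Lambda$ of the previous section.

\begin{lemma}\label{lem:block}
There is a constant $c'$ such that, for sufficiently large $\ell$, the following holds with $F=\sum_jf_\ell(p_j,q_j)$.
\begin{enumerate}
\item[(i)] A code of redundancy $r\le F-c'M\log k$ has entanglement fidelity $O(2^{-\Omega(M/k^2)})$ on $\Lambda$.
\item[(ii)] A code with entanglement fidelity $1$ on $\Lambda$ has redundancy $r\ge F+\kappa\sum_js_j-c'M\log k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F=O(Mk\log\ell)$. Stirling's formula and~\eqref{eq:D} give
\begin{equation}\label{eq:stirling}
\sum_j\log D_j+(n-m)\log d\ge F+\kappa\sum_js_j-O(M\log k).
\end{equation}
Let $\Phi_K$ be the maximally entangled state of the message and a reference, and put $\Theta=(\Dec^\dagger\otimes\mathrm{id})(\Phi_K)$ on $\cH^{\otimes m}\otimes\CC^K$. Then $0\le\Theta\le\rI$ and
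\begin{equation}\label{eq:theta}
\Tr\Theta=d^m/K=2^{r}d^{m-n}.
\end{equation}
The encoding of $\Phi_K$ is a mixture of pure states $\psi$ on $\cH^{\otimes n}\otimes\CC^K$. The entanglement fidelity is the corresponding average of
\[
\phi(\psi)=\Tr\bigl[\Theta\,(\Lambda\otimes\mathrm{id})(\ket\psi\bra\psi)\bigr].
\]
Note that $\sqrt\phi$ is a seminorm on vectors.

\emph{Proof of (i).} Fix $\psi$ and write $\psi=\psi_1+\psi_2$, where $\psi_2$ collects the Schmidt terms of weight greater than $2^M/K$. On the reference, $\psi_2$ is supported on at most $2^{-M}K$ dimensions. Neither the channel nor the decoder acts on the reference, so $\phi(\psi_2)\le2^{-M}$.

The marginal $\rho$ of $\psi_1$ on the $n$ registers is at most $2^{M+r}d^{-n}\rI$. So Lemma~\ref{lem:env} applies to $\sigma=\Lambda^c(\rho)$ with $\Delta=M+F=O(Mk\log\ell)$. The operators $\sigma$ and $(\Lambda\otimes\mathrm{id})(\ket{\psi_1}\bra{\psi_1})$ are the two marginals of one vector, so they are conjugate by a partial isometry. Hence $\phi(\psi_1)=\Tr P\sigma$ for some $0\le P\le\rI$ with $\Tr P\le\Tr\Theta$.

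We first bound $\Tr P\gamma$ for $\gamma=\bigotimes_j\gamma_j$. By Lemma~\ref{lem:spectrum}, \eqref{eq:stirling} and~\eqref{eq:theta}, we have $\log\Tr P\le H(\gamma)-2M$ once $c'$ is large. The eigenvalues of $\gamma$ that are at most $2^{M-H(\gamma)}$ therefore contribute at most $2^{-M}$. If an eigenvalue of $\gamma$ is drawn with probability equal to its value, its logarithm has mean $-H(\gamma)$ and is a sum of $M$ independent terms, each in an interval of length $4k$. By Hoeffding's inequality the other eigenvalues have total weight $2^{-\Omega(M/k^2)}$. Thus $\Tr P\gamma=O(2^{-\Omega(M/k^2)})$.

We now pass from $\gamma$ to $\sigma$. Let $P_S$ be the partial trace of $P(\rI\otimes\bigotimes_{j\notin S}\gamma_j)$ over the blocks outside $S$. Then $0\le P_S\le\rI$. Since $\gamma_j\ge4^{-k}D_j^{-1}\rI$,
\[
\|P_S\|_F^2\le\Tr P_S\le\Tr(P\gamma)\prod_{j\in S}4^kD_j .
\]
By Lemma~\ref{lem:env} and Cauchy--Schwarz,
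\[
\Tr P\sigma=\sum_S\Tr P_S\sigma_S\le2^{\Delta/h}\bigl(1+2^k\ell^{-1/4}\bigr)^M\sqrt{\Tr P\gamma}.
\]
The factor in front of the square root is $2^{o(M/k^2)}$, because $k^3\log\ell=o(h)$. Combining the bounds for $\psi_1$ and $\psi_2$ proves (i).

\emph{Proof of (ii).} Take $\psi$ with $\phi(\psi)=1$. Its marginal on the reference must be maximally mixed, so $r\ge0$ and its other marginal satisfies $\rho\le\rI/K=2^rd^{-n}\rI$. The joint output is supported where $\Theta$ has eigenvalue $1$, so $\sigma=\Lambda^c(\rho)$ has rank at most $\Tr\Theta$.

To bound this rank from below, conjugate $\sigma$ by $\bigotimes_j\Gamma_j^{-1/2}$ and call the result $\tilde\sigma$. The conjugation sends $\gamma_j$ to $\rI/D_j$. Lemmas~\ref{lem:spectrum} and~\ref{lem:env} give
\[
\|\tilde\sigma\|_F\le2^{r/h}\bigl(1+4^k\ell^{-1/4}\bigr)^M\prod_jD_j^{-1/2}\le2^{r/h+M}\prod_jD_j^{-1/2}.
\]
Also $\Tr\tilde\sigma=\Tr(\rho\bigotimes_jZ_j)$, where
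\[
Z_j=(\Lambda_j^c)^\dagger(\Gamma_j^{-1})=\frac{d^{p_j}}{D_j}\sum_{\mu,\nu}(\Gamma_j^{-1})_{\nu\mu}Y_{(\mu,\nu)} .
\]
The map $(\Lambda_j^c)^\dagger$ is positive and unital, so $Z_j\ge4^{-k}\rI$. Since $\tr Z_j=1$, the operator $Z_j-\rI$ is the same sum with $Y^\circ$ in place of $Y$. As $\|\Gamma_j^{-1}\|_F\le4^k\sqrt{D_j}$, Theorem~\ref{thm:hyper} gives $\|Z_j-\rI\|_h\le(4d)^k\ell^{-1/3}$. Therefore $\|Z_j^{-1}\|_h\le1+4^k\|Z_j-\rI\|_h\le2$. By Cauchy--Schwarz and Fact~\ref{fact:holder},
\[
\Tr\tilde\sigma\ge\frac1{\Tr(\rho\bigotimes_jZ_j^{-1})}\ge2^{-r/h-M}.
\]
Altogether,
\[
2^rd^{m-n}\ge\rank\tilde\sigma\ge\frac{(\Tr\tilde\sigma)^2}{\|\tilde\sigma\|_F^2}\ge2^{-4r/h-4M}\prod_jD_j .
\]
With~\eqref{eq:stirling}, this gives $(1+4/h)r\ge F+\kappa\sum_js_j-O(M\log k)$. Removing the factor $1+4/h$ costs $O(Mk\log\ell/h)=O(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
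Choose $(p,q)\in\cB$ attaining $f_n(\cB)$, so that $p+q=t$. Let $M=\lceil2t/\lambda^{2/3}\rceil$ and $\ell=\lfloor n/M\rfloor$. For small $\delta_0$ we have $\lambda\le\log\ell\le2\lambda$. Divide each of $p$ and $q$ among the $M$ blocks as evenly as possible. Then $s_j\le t/M+2\le k$. If $p>0$, then $p_j\le p/M+1$ gives
\[
\sum_jp_j\log\frac\ell{p_j}\ge p\log\frac{M\ell}p-p\log\Bigl(1+\frac Mp\Bigr)\ge p\log\frac np-O(M),
\]
and likewise for $q$. So $F\ge f_n(\cB)-O(M)$. Moreover $M\log k=O(t/\sqrt\lambda)$ and $M/k^2=\Omega(t/\lambda^2)$, where $t/\lambda^2\ge\log^2n$ is large.

The channel $\Lambda$ is a mixture of insdel channels with budget $\cB$, and the entanglement fidelity is linear in the channel. Both claims now follow from Lemma~\ref{lem:block}.
\end{proof}

\section{The capacity at low noise}\label{sec:capacity}

The \emph{capacity} of a noise model is the supremum of the asymptotic rates of codes whose error tends to zero as $n\to\infty$, uniformly over the channels of the model. Besides the adversarial models, we consider the \emph{independent} $(\alpha,\beta)$ channel. It inserts a maximally mixed register before each input register with probability $\beta$, and deletes each input register with probability $\alpha$, all independently.

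\begin{theorem}\label{thm:capacity}
Fix $d\ge2$ and let $\delta>0$ be sufficiently small. The following hold up to an additive $O(\delta/\sqrt{\log(1/\delta)})$.
\begin{enumerate}
\item[(i)] The capacity of insdel channels with total budget $\lfloor\delta n\rfloor$, adaptive or not, is
\[
\log d-H_2(\delta)-\delta\log(d^2-d^{-2}).
\]
\item[(ii)] Let $\alpha,\beta\ge0$ and $\alpha+\beta=\delta$. The capacity of insdel channels with split budget $(\lfloor\alpha n\rfloor,\lfloor\beta n\rfloor)$, adaptive or not, and the capacity of the independent $(\alpha,\beta)$ channel are both
\[
\log d-H_2(\alpha)-\alpha\log(d^2-1)-H_2(\beta)-\beta\log(1-d^{-2}).
\]
\item[(iii)] Exact codes for total budget $\lfloor\delta n\rfloor$ have asymptotic rate at most
\[
\log d-H_2(\delta)-\delta\log(d^2+1).
\]
\end{enumerate}
At rates above the upper bounds in (i) and (ii), error term included, the entanglement fidelity on the worst channel of the model tends to zero.
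\end{theorem}

\begin{proof}
We have $H_2(\delta)=\delta\log(e/\delta)-O(\delta^2)$ and $2^\kappa(d^2-d^{-2})=d^2+1$. So all the adversarial statements follow from Theorems~\ref{thm:code} and~\ref{thm:converse} and~\eqref{eq:total}.

It remains to treat the independent channel. With probability tending to one, its script fits the split budget $(\lceil(1+\delta)\alpha n\rceil,\lceil(1+\delta)\beta n\rceil)$. Enlarging the budget in this way costs $O(\delta^2\log(1/\delta))$ in rate. Theorem~\ref{thm:code} therefore gives the lower bound.

For the upper bound, let $\lambda=\log(1/\delta)$, $\ell=\lfloor\lambda^{2/3}/(6\delta)\rfloor$ and $M=\lfloor n/\ell\rfloor$, and cut the input into $M$ blocks and a remainder. Let $X$ and $X'$ be the numbers of deletions and insertions in a block, so that $\Ex(X+X')=\delta\ell\le k/6$. Call the block \emph{bad} if $X+X'>k$ or its script is not separated. By the Chernoff bound and a union bound over pairs of edits, this has probability at most $2^{-k}+O(\delta^2\ell^{3/2})=O(2^{-k})$.

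Condition on which blocks are bad, on the scripts in the bad blocks and the remainder, and on the types of the other blocks. Assign the type $(0,0)$ to each bad block. The scripts in the other blocks are independent, and each is uniform among the separated scripts of its type. So the conditioned channel is $\Lambda$ followed by a fixed channel, which we absorb into the decoder. Lemma~\ref{lem:block}(i) applies, and we only need to estimate $F$.

If $\alpha>0$, then $\ln z\le z-1$ gives $\Ex[X\ln(X/\Ex X)]\le\operatorname{Var}(X)/\Ex X\le1$, and likewise for $X'$. Hence $\Ex f_\ell(X,X')\ge\ell f_1(\alpha,\beta)-O(1)$. Since $f_\ell(X,X')\le O(\log\ell)(X+X')$, Cauchy--Schwarz shows that the bad event contributes at most $O(k2^{-k/2}\log\ell)=o(1)$ to this expectation. By the law of large numbers,
\[
F\ge M\bigl(\ell f_1(\alpha,\beta)-O(1)\bigr)
\]
with probability tending to one as $n\to\infty$. So the entanglement fidelity tends to zero at every rate above $\log d-f_1(\alpha,\beta)+O((\log k)/\ell)$. Finally, $(\log k)/\ell=O(\delta/\sqrt\lambda)$.
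\end{proof}

\section{Conclusion}

We determined the capacity of the channels of~\cite{LTY19} up to $o(\delta)$, for fixed register dimension and $\delta\to0$. To this order, Eve gains nothing by reading the registers she takes, by reinserting them, or by adapting her choices. An optimal strategy is to edit at random, with $d^2$ deletions for each insertion. Exact correction costs at least $\kappa-o(1)$ more qubits per edit than approximate correction.

Three questions remain open. The first is whether these rates can be reached against an adversary with efficient encoding and decoding. The second is the true size of the error term, which we did not try to optimize; the classical expansion~\cite{KM13} suggests order $\delta^2$. The third concerns the more general adversaries suggested in~\cite{LTY19}, modelled on~\cite{LS08}, whose Kraus operators may superpose different scripts. Our converse applies to them, but our coding theorem does not.

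\end{document}
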